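# Multi-Task Learning of Invariant Features without Restricted Isometry by Jacobian Subspace Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators for sparse and low-rank regression are known to attain the optimal prediction rate under restricted isometry or related conditions on the design. For a general design they are only guaranteed a much slower rate. We show that a logarithmic number of related tasks closes this gap. The tasks share $s$ unknown features, and the coefficients of the source tasks carry a Gaussian perturbation. The design, the shared features and the bounded coefficients of the target task are arbitrary. We propose Jacobian Subspace Pursuit (`Jac-SP`), which solves one convex program per task and reads the representation off the derivative of its solution. With $T$ source tasks and $m$ samples per task, it improves the slow rate $m^{-1/2}$ to $m^{-(T+1)/(T+2)}$. When $T$ is logarithmic in the signal-to-noise ratio, possibly far smaller than $s$, it attains the rate $\sigma^2s/m$ of exhaustive search up to logarithms, without knowing $s$. The same theorem covers shared nonlinear features and low-rank matrices observed through an arbitrary linear operator. For tasks with separate Gaussian samples, we obtain exact recovery with a sample size logarithmic in the condition number of the covariance.

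## 1 Introduction

Multi-task learning compensates for a small sample by borrowing structure from related data sets. Its standard theoretical model is

$$
y_t=X_t\theta_t+\sigma\varepsilon_t,\qquad \theta_t=B^\top w_t, \tag{1.1}
$$

where $X_t\in\mathbb R^{m\times d}$ is the design of task $t$, the representation $B\in\mathbb R^{s\times d}$ is task-invariant, and $w_t\in\mathbb R^s$ is task-varying. An important case is feature selection, in which $B$ picks out $s$ of the $d$ columns. The columns may be nonlinear functions of the raw covariates.

Zhang, Liu and Zhang [27] approach (1.1) through compressed sensing and affine rank minimization. Their analysis rests on the restricted isometry property (RIP), and they point out that the underlying assumptions are idealized. They also ask for methods that adapt to $s$, for an understanding of the case where task diversity nearly fails, and for nonlinear or model-agnostic extensions.

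The reliance on RIP has a computational cause. Exhaustive search over supports has prediction error of order $\sigma^2s\log d/m$ for every design [20]. Without a design condition the Lasso is only guaranteed a *slow rate* of order $m^{-1/2}$, and there is good evidence that this gap cannot be closed for one task in the worst case. We ask whether a few related tasks can close it.

They can. Suppose the tasks share an arbitrary design $X$ and an arbitrary support of size $s$. Each source coefficient is perturbed by Gaussian noise of relative size $1/L$, and $R$ bounds the signal-to-noise ratio. From $T$ source tasks we compute, in polynomial time, an estimate for a target task with

$$
\frac1m\,\mathbb E\|X(\widehat\theta-\theta_{T+1})\|^2\ \lesssim\ (T+1)\,R^{1/(T+2)}\,\frac{\sigma^2Ls\log(2md)}{m}. \tag{1.2}
$$

For $T=0$ this has the order of the slow rate. A single source task improves the exponent, and $\lceil\log_2R\rceil$ source tasks give the optimal rate up to logarithms.

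### Related Work

Efficient methods for (1.1) with fast rates assume isotropic or well-conditioned covariates [18, 23, 25]. This includes the recent sharp rates of Cai, Chakraborty and Kpotufe [4] and the first-order method of Ding, Du and Fang [9], which assumes RIP. These results also need $\sum_tw_tw_t^\top$ to be nonsingular, and hence $T\ge s$. Their main goal is to estimate an unstructured $B$, whereas ours is prediction. Du et al. [10] allow anisotropic covariates and nonlinear representations, but analyze the global minimizer of a nonconvex loss. Boursier et al. [3] study trace norm regularization with few samples per task.

For a shared support, the group Lasso has been analyzed under restricted eigenvalue or irrepresentability conditions [17, 19]. Gribonval et al. [14] and Eldar and Rauhut [11] use random coefficients, as we do, and obtain recovery under weakened coherence-type conditions. Subspace methods need no conditioning when the data are noiseless and the coefficient matrix has rank $s$ [8, 16], which again requires $T\ge s$.

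For one task, the Lasso has the fast rate under a restricted eigenvalue condition [2]. Its slow rate is unavoidable in general [6], as is that of a wide class of penalized estimators [29]. Hardness results for estimators with sparse output appear in [12, 28]. Kelner et al. [15] handle covariances with few outlying eigenvalues. Chandrasekaran, Meka and Stavropoulos [5] handle arbitrary designs when the *support* is random, with a sample size polynomial in $s$. To our knowledge, no earlier efficient method has a near-optimal rate for an arbitrary design and an arbitrary support with $T\ll s$.

### A Prelude to the Approach and the Contributions

The residual of a convex penalized estimator is a projection $\Pi(y)$ of the data onto a convex set. Its Jacobian $H$ satisfies $0\preceq H\preceq I$. Write the signal as $Zw$, where the unknown matrix $Z$ is common to all tasks and $w=\bar w+g$ with $g$ Gaussian. Integration by parts in $g$ gives

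$$
\mathbb E\operatorname{tr}(Z^\top HZ)=\mathbb E\langle Zg,\Pi(y)\rangle .
$$

The right side is small by the same estimate that proves the slow rate. Since $H\succeq0$, it follows that $H$ nearly annihilates *all* columns of $Z$, although only one combination of them was observed. Integration by parts in the noise shows that $I-H$ has small trace. One task therefore reveals a small subspace that contains most of $Z$. We project it out, renormalize the penalty, and repeat on the next task.

Several ingredients have precedents. The use of integration by parts in the noise is Stein's formula for degrees of freedom [22, 24]. Bounding the curvature of a randomly perturbed convex function is familiar in online learning [1], and the perturbation model comes from smoothed analysis [21]. Distances from the columns to the span of a few of them appear in the Lasso bounds of [6], and a boosted Lasso appears in [15]. The new step is to treat the Jacobian on one task as a representation for all the others.

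The main contributions are as follows.

1. We give a model-agnostic reduction that turns a convex estimator with a slow rate into a multi-task estimator with a fast rate (Theorem 3.1).
2. We deduce near-optimal prediction with no design condition for sparse, group-sparse and low-rank models (Corollary 3.2).
3. For tasks with separate samples from any unknown Gaussian law, we prove the corresponding out-of-sample bound and exact recovery (Theorem 3.3 and Corollary 3.4).

### Organization of the Paper

Section 2 gives the model and the property that replaces RIP. Section 3 presents the algorithm and its guarantees. Section 4 discusses limitations and open problems. All proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. The column space and pseudoinverse of $M$ are $\operatorname{col}(M)$ and $M^\dagger$. Projectors are orthogonal, and $Df$ is the Jacobian of $f$. We put $\|v\|_\Sigma^2=v^\top\Sigma v$. The symbol $\lesssim$ hides only a universal constant.

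## 2 Problem setup and main assumptions

### 2.1 The statistical model

Tasks $1,\dots,T$ are the sources and task $T+1$ is the target. We first consider tasks with a common design, written as

$$
y_t=\mu_t+\sigma\varepsilon_t\in\mathbb R^m,\qquad \mu_t=Zw_t+e_t . \tag{2.1}
$$

The matrix $Z\in\mathbb R^{m\times p}$ is fixed and unknown, and $e_t$ is an approximation error. In (1.1) with $X_t\equiv X$, we have $Z=XB^\top$ and $e_t=0$. Let $\mathcal F_t$ be generated by all variables of the first $t$ tasks and the randomness used to process them.

**Assumption 2.1 (Perturbed Source Tasks).** For $t\le T$ we have $w_t=\bar w_t+g_t$, where $g_t\sim\mathcal N(0,I_p)$ is independent of $(\mathcal F_{t-1},\bar w_t,e_t)$. The target is unperturbed: $w_{T+1}=\bar w_{T+1}$ and $g_{T+1}=0$.

**Assumption 2.2 (Noise).** The level $\sigma>0$ is known. For every $t$, the vector $\varepsilon_t\sim\mathcal N(0,I_m)$ is independent of $(\mathcal F_{t-1},\bar w_t,g_t,e_t)$, and $\mathbb E\|e_t\|^2\le\Delta^2$.

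The scale of the perturbation is absorbed in $Z$. The centers $\bar w_t$ may be chosen adversarially, and they may all coincide. Taking $\bar w_t=0$ gives the Gaussian coefficients used in the simulations of [27].

### 2.2 Slow Rate Property

RIP is a severe requirement here. It fails when two columns are nearly collinear. The matrix RIP for the block-diagonal operator of (1.1) fails whenever $m<d$, because the operator annihilates a matrix whose only nonzero row is the first and lies in $\ker X_1$. The property that we use instead holds for every design in our examples.

Consider a measurable rule that assigns to each projector $Q$ a nonempty closed convex symmetric set $\mathcal K_Q\subseteq\operatorname{col}(Q)$. The rule is known to the learner. Its penalty is the support function

$$
h_Q(u)=\sup_{r\in\mathcal K_Q}\langle r,u\rangle .
$$

**Definition 2.3 (Slow Rate Property).** The rule satisfies $\mathrm{SRP}(a,b)$ if, for standard Gaussian vectors $\varepsilon,g$ and every projector $Q$,

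$$
\mathbb E\operatorname{dist}^2(Q\varepsilon,\mathcal K_Q)\le1,\qquad \mathbb E\,h_Q(Zg)\le a\|QZ\|_F, \tag{2.2}
$$

and, for every $t\le T+1$ and every $\mathcal F_{t-1}$-measurable projector $Q$,

$$
\mathbb E[h_Q(Zw_t)\mid\mathcal F_{t-1}]\le b\|QZ\|_F . \tag{2.3}
$$

These are the two facts behind a slow-rate bound: the penalty dominates the noise, and the signal has a small penalty. They are required to persist after any subspace has been projected out.

**Proposition 2.4.** Let $L\ge1$. In each of the following models there is an explicit rule, depending only on the design, that satisfies $\mathrm{SRP}(a,La)$.

(a) *Shared features.* Let $X^{(1)},\dots,X^{(d)}$ be arbitrary matrices with $m$ rows and at most $q$ columns each. Suppose that

$$
Zw_t=\sum_{j\in S}X^{(j)}\Gamma_jw_{t,j},\qquad \mathbb E[w_{t,j}w_{t,j}^\top\mid\mathcal F_{t-1}]\preceq L^2I,
$$

where $|S|=s$, and $S$ and the matrices $\Gamma_j$ are arbitrary and unknown. Then one can take $a=\ell\sqrt s$, with $\ell=\sqrt q+\sqrt{2\log(3m^2d)}$.

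(b) *Shared row space.* Let $\mathcal A:\mathbb R^{n\times d}\to\mathbb R^m$ be an arbitrary linear operator. Suppose that $w_t=\operatorname{vec}(W_t)$ with $W_t\in\mathbb R^{n\times s}$, and

$$
Zw_t=\mathcal A(W_tB),\qquad \mathbb E[W_tW_t^\top\mid\mathcal F_{t-1}]\preceq L^2sI_n,
$$

where $B\in\mathbb R^{s\times d}$ is arbitrary and unknown. Then one can take $a=\ell\sqrt{s(n+d)}$, with $\ell=\sqrt{2\log(3m^2(n+d))}$.

The proof is in Appendix A.1. Sparse regression is case (a) with $q=1$. There we write $\theta_{t,j}=\gamma_jw_{t,j}$, so $\gamma_j>0$ is the size of the perturbation and $L\gamma_j$ bounds the root mean square of the coefficient. Every deterministic target supported on $S$ with $|\theta_{T+1,j}|\le L\gamma_j$ is allowed.

## 3 The method

### 3.1 The Jacobian Subspace Pursuit (`Jac-SP`) Algorithm

The algorithm maintains a projector $Q_t$ whose kernel is the subspace learned so far. It works through the tasks at geometrically decreasing noise levels.

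> **Algorithm 1 (`Jac-SP`).** Choose $\rho\ge1$. Set $Q_1=I_m$ and $\tau_t=\sigma\rho^{(T+1-t)/2}$. Let $\Pi_t$ denote the Euclidean projection onto $2\tau_t\mathcal K_{Q_t}$. For $t=1,\dots,T$:
>
> 1. **Noise Step.** Put $v_t=y_t+(\tau_t^2-\sigma^2)^{1/2}\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,I_m)$.
> 2. **Convex Step.** Compute the Jacobian $H_t=D\Pi_t(v_t)$, which exists almost surely.
> 3. **Subspace Step.** Let $Q_{t+1}$ project onto the span of the eigenvectors of $H_t$ with eigenvalue greater than $1/2$.
>
> Return $\widehat V=\ker Q_{T+1}$ and $\widehat\mu=y_{T+1}-\Pi_{T+1}(y_{T+1})$.

By Moreau's decomposition, $v-\Pi_t(v)$ minimizes $\frac12\|v-u\|^2+2\tau_th_{Q_t}(u)$ over $u$. Thus $\Pi_t(v_t)$ is the residual of a penalized regression in which the learned subspace is unpenalized.

For sparse regression the algorithm takes a simple form. Start from $U_1=\emptyset$. At task $t$, regress the columns indexed by $U_t$ out of the response and out of all other columns. Rescale the nonzero residual columns to unit length, and run the Lasso with parameter $2\tau_t\ell$. Among the columns whose absolute inner product with the Lasso residual equals $2\tau_t\ell$, choose a basis and add its indices to $U_t$. This gives $U_{t+1}$. Appendix A.3 verifies that this is Algorithm 1.

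This form also makes sense when each task has its own design $X_t$, since only the index set is passed on. We then apply the same step to the target, with $v_{T+1}=y_{T+1}$. We let $\widehat\theta$ be a vector supported on $U_{T+2}$ with $X_{T+1}\widehat\theta=\widehat\mu$.

### 3.2 Theoretical analysis of `Jac-SP`

The main theorem controls the size of the learned subspace, its distance from the true representation, and the risk on the target.

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 and $\mathrm{SRP}(a,b)$ hold. Let $T\ge0$ and $\rho\ge1$ satisfy

$$
\rho^{T+2}\ge\frac{\|Z\|_F^2}{16a^2\sigma^2},
$$

and put $N=16ab\rho+4+\Delta^2/\sigma^2$. Then

$$
\mathbb E\dim\widehat V\le2TN,\qquad \mathbb E\|Q_{T+1}Z\|_F^2\le16a^2\rho^2\sigma^2,
$$

and

$$
\mathbb E\|\widehat\mu-\mu_{T+1}\|^2\le(2T+6)\,N\sigma^2 .
$$

The proof is in Appendix A.2. Since $16a^2\ge s$ in both parts of Proposition 2.4, substitution gives the following.

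**Corollary 3.2.** Under Assumptions 2.1 and 2.2, let $R\ge\max\{2,\|Z\|_F^2/(s\sigma^2)\}$ and $\rho=R^{1/(T+2)}$. For every design in Proposition 2.4(a),

$$
\mathbb E\|\widehat\mu-\mu_{T+1}\|^2\lesssim(T+1)\Big[R^{1/(T+2)}\sigma^2Ls\,\big(q+\log(md)\big)+\Delta^2\Big].
$$

For every operator in Proposition 2.4(b),

$$
\mathbb E\|\widehat\mu-\mu_{T+1}\|^2\lesssim(T+1)\Big[R^{1/(T+2)}\sigma^2Ls\,(n+d)\log\big(m(n+d)\big)+\Delta^2\Big].
$$

If $T=\lceil\log_2R\rceil$, the factor $R^{1/(T+2)}$ is at most $2$.

We now turn to the sampling scheme of [27], in which each task has its own samples. Let $y_t=X_t\theta_t+\sigma\varepsilon_t$, where $\theta_{t,j}=\gamma_jw_{t,j}$ for $j\in S$ and $\theta_{t,j}=0$ otherwise. The rows of $X_t$ are independent copies of $x\sim\mathcal N(0,\Sigma)$, and $X_t$ is independent of $(\mathcal F_{t-1},\bar w_t,g_t,\varepsilon_t)$. The covariance $\Sigma$ is unknown and may be singular. We measure the quality of a feature set $U$ by

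$$
V(U)=\sum_{j\in S}\gamma_j^2\min_\beta\mathbb E(x_j-\beta^\top x_U)^2 .
$$

**Theorem 3.3.** In this model, suppose that Assumptions 2.1 and 2.2 hold with $e_t=0$, and that $\mathbb E[w_{t,j}^2\mid\mathcal F_{t-1}]\le L^2$ for some $L\ge1$. Fix $\delta\in(0,1)$ and $\rho\ge1$, and put

$$
\ell=1+\sqrt{2\log(3m^2d)},\qquad K=\big\lceil36(T+2)\rho L\ell^2s/\delta\big\rceil .
$$

Assume that $\rho^{T+2}\ge mV(\emptyset)/(s\sigma^2)$ and $m\ge64K\log(2d)$. Then, with probability at least $1-4\delta$,

$$
|U_{T+2}|\le K,\qquad V(U_{T+1})\le\frac{\rho\sigma^2K}{m},\qquad \|\widehat\theta-\theta_{T+1}\|_\Sigma^2\le\frac{4\sigma^2K}{m}.
$$

**Corollary 3.4.** Consider the same model with noiseless responses, $\Sigma\succ0$ and $m\le d$. Choose $0<\sigma^2\le\lambda_{\min}(\Sigma)\min_{j\in S}\gamma_j^2$ and $\kappa\ge V(\emptyset)/(s\sigma^2)$. Add Gaussian noise of level $\sigma$ to the responses and run `Jac-SP` with $\rho=2$. There is a universal constant $C$ such that, if

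$$
T=\lceil\log_2(d\kappa)\rceil,\qquad m\ge C\delta^{-1}Ls\log^2(2d)\log(2d\kappa),
$$

then $S\subseteq U_{T+1}$ with probability at least $1-4\delta$. On the same event, least squares on $U_{T+1}$ with the original responses returns every $\theta_t$ exactly.

Both results are proved in Appendix A.3. When the $\gamma_j$ are equal, $\kappa$ can be taken to be the condition number of $\Sigma$.

#### 3.2.1 Remarks on the Main Theoretical Results

*Rates.* Suppose the columns have norm $\sqrt m$ and $\sigma,\gamma_j,L$ are of constant order. Then $R\asymp m$, and (1.2) is of order $s\,m^{-(T+1)/(T+2)}$ up to a logarithm, for each fixed $T$. With $T=\lceil\log_2R\rceil$ it is of order $\sigma^2s\log(2md)\log R/m$. For orthogonal columns, an estimator that is told $S$ still has worst-case risk of order $\sigma^2s/m$. The bound is therefore optimal up to two logarithmic factors. Further source tasks can be discarded.

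*Task diversity and adaptation.* The number of tasks may be far below $s$. The matrix $\sum_tw_tw_t^\top$ is then singular, so the usual task diversity assumption fails. Nevertheless, $\widehat V$ approximates the whole representation. The algorithm uses neither $s$ nor $L$. It needs $\sigma$ and an upper bound $R$, and overestimating $R$ costs logarithmically many tasks.

*The perturbation.* Some variation across tasks is needed. If all $w_t$ are equal and $e_t=0$, then (2.1) is equivalent to one task with noise level $\sigma/\sqrt{T+1}$. This is the worst-case problem studied in [12, 28]. A perturbation of relative size $1/L$ costs a factor linear in $L$.

*Nonlinear models.* If $X^{(j)}$ consists of $q$ basis functions of the $j$th covariate, Corollary 3.2 applies to sparse additive models with task-specific components and arbitrarily dependent covariates.

It also covers few-shot learning of nonlinear features. Let $n$ sites, each with $m_0$ arbitrary sample points, be observed in $T+1$ waves, with $T=\lceil\log_2R\rceil$. Suppose that all regression functions combine the same $s$ members of a dictionary $\phi_1,\dots,\phi_d$, with coefficients as in Proposition 2.4(a). Treat each wave as one task, and let $X^{(j)}$ be block diagonal with one column of values of $\phi_j$ per site. The error per observation is then at most of order

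$$
\sigma^2L\log R\,\Big(\frac{s}{m_0}+\frac{s\log(nm_0d)}{nm_0}\Big).
$$

The cost of the dictionary is shared among the sites, as in the bounds for empirical risk minimization [10]. The running time is polynomial in $d$ and $s$.

*Computation.* For sparse regression, each task needs one Lasso and elementary linear algebra. For the other rules, $\Pi_t$ is a second-order cone or semidefinite program. Appendix A.4 shows that polynomially many evaluations of $\Pi_t$ can replace the exact Jacobian, with a change only in the constants.

## 4 Concluding Remarks

A logarithmic number of perturbed tasks can replace conditions on the design. The mechanism is that the Jacobian of a convex estimator carries information about every direction in which the signal could have varied. It applies to any structure whose slow-rate bound survives the removal of a subspace.

The results have limits. The tasks share a design or a Gaussian design law. The learned subspace is larger than the true one, by logarithmic factors in the sparse model. Apart from Corollary 3.4, the guarantees concern prediction, since an arbitrary design need not identify the coefficients. We do not know whether the exponent $1/(T+2)$ is the best possible in polynomial time. In particular, the fast rate for a single task with perturbed coefficients is not settled here. Extending the method to nonlinear link functions is also open.

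## Appendix A. Proofs

### A.1 Proof of Proposition 2.4

We use two standard bounds for $\varepsilon\sim\mathcal N(0,I_m)$. If $P$ is a projector of rank at most $q$, Gaussian concentration gives

$$
\mathbb P(\|P\varepsilon\|>\sqrt q+u)\le e^{-u^2/2}. \tag{A.1}
$$

If $M_i\in\mathbb R^{n\times d}$ satisfy $\sum_iM_iM_i^\top\preceq I$ and $\sum_iM_i^\top M_i\preceq I$, then [26, Theorem 4.1.1] gives

$$
\mathbb P\Big(\Big\|\sum_i\varepsilon_iM_i\Big\|>u\Big)\le(n+d)e^{-u^2/2}. \tag{A.2}
$$

Since $0\in\mathcal K_Q$ and $\mathbb E\|\varepsilon\|^4\le3m^2$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\operatorname{dist}^2(Q\varepsilon,\mathcal K_Q)\le\big(3m^2\,\mathbb P(Q\varepsilon\notin\mathcal K_Q)\big)^{1/2}.
$$

For the first condition in (2.2) it is thus enough to show that $\mathbb P(Q\varepsilon\notin\mathcal K_Q)\le1/(3m^2)$.

**Proof of part (a).** Let $P_j$ project onto $\operatorname{col}(QX^{(j)})$, and define

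$$
\mathcal K_Q=\{r\in\operatorname{col}(Q):\|P_jr\|\le\ell\ \text{ for all }j\le d\}.
$$

The probability bound follows from (A.1) and a union bound. Put $Z_j=X^{(j)}\Gamma_j$. For $r\in\mathcal K_Q$,

$$
\langle r,Zw\rangle=\sum_{j\in S}\langle P_jr,QZ_jw_j\rangle\le\ell\sum_{j\in S}\|QZ_jw_j\|.
$$

If $\mathbb E\,w_jw_j^\top\preceq L^2I$ for each $j$, it follows that

$$
\mathbb E\,h_Q(Zw)\le L\ell\sum_{j\in S}\|QZ_j\|_F\le L\ell\sqrt s\,\|QZ\|_F .
$$

Apply this to $g$ with $L=1$, and conditionally to $w_t$. ∎

**Proof of part (b).** We use a weighted trace norm, in the spirit of [13]. Write $(Q\mathcal A(\Theta))_i=\langle A_i,\Theta\rangle$ and set

$$
G=\sum_iA_i^\top A_i,\qquad J=I_n+\sum_iA_iG^\dagger A_i^\top,\qquad M_i=J^{-1/2}A_i(G^\dagger)^{1/2}.
$$

Then $\operatorname{tr}J\le n+d$ and $\sum_iM_iM_i^\top=I-J^{-1}\preceq I$. Since $J^{-1}\preceq I$, we also have $\sum_iM_i^\top M_i\preceq I$. Define

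$$
\mathcal K_Q=\Big\{r\in\operatorname{col}(Q):\Big\|\sum_ir_iM_i\Big\|\le\ell\Big\}.
$$

Because $Q^2=Q$, we have $\sum_i(Q\varepsilon)_iM_i=\sum_i\varepsilon_iM_i$. The probability bound therefore follows from (A.2).

The rows of each $A_i$ lie in $\operatorname{col}(G)$, so $A_i=J^{1/2}M_iG^{1/2}$. For $r\in\mathcal K_Q$ this gives

$$
\langle r,\mathcal A(WB)\rangle=\Big\langle\sum_ir_iM_i,\ J^{1/2}WBG^{1/2}\Big\rangle\le\ell\,\|J^{1/2}WBG^{1/2}\|_*\le\ell\,\|J^{1/2}W\|_F\|BG^{1/2}\|_F .
$$

Moreover, $\|BG^{1/2}\|_F^2=\sum_i\|A_iB^\top\|_F^2=\|QZ\|_F^2$. If $\mathbb E\,WW^\top\preceq L^2sI_n$, then $\mathbb E\|J^{1/2}W\|_F^2\le L^2s(n+d)$. A standard Gaussian $W$ satisfies this with $L=1$, and both remaining conditions follow. ∎

### A.2 Proof of Theorem 3.1

Fix a projector $Q$ and $\tau>0$. Write $h=h_Q$, and let $\Pi$ be the projection onto $2\tau\mathcal K_Q$. The map $\Pi$ is $1$-Lipschitz, takes values in $\operatorname{col}(Q)$, and is the gradient of the convex function

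$$
v\mapsto\sup_{r\in2\tau\mathcal K_Q}\big\{\langle r,v\rangle-\tfrac12\|r\|^2\big\}.
$$

Hence $H(v)=D\Pi(v)$ exists for almost every $v$, is symmetric, and satisfies

$$
0\preceq H(v)\preceq Q. \tag{A.3}
$$

We use Stein's identity [22]: if $\xi$ is standard Gaussian and $F$ is Lipschitz, then $\mathbb E\,F(\xi)\xi^\top=\mathbb E\,DF(\xi)$.

The first lemma bounds the number of directions removed in one round, together with the error of the convex estimator.

**Lemma A.1.** Fix $z,e\in\mathbb R^m$ with $h(z)<\infty$. Let $v=z+e+\tau\varepsilon$ with $\varepsilon$ standard Gaussian, and put $u=Qv-\Pi(v)$. Then

$$
\tau^2\,\mathbb E\operatorname{tr}(Q-H(v))+\tfrac12\,\mathbb E\|u-Qz\|^2\le4\tau h(z)+4\tau^2+\|e\|^2 .
$$

**Proof.** Put $r=\Pi(v)$ and $f=u-Qz=Qe+\tau Q\varepsilon-r$. The variational inequality for the projection gives $\langle u,r'-r\rangle\le0$ for all $r'\in2\tau\mathcal K_Q$. Hence $\langle u,r\rangle=2\tau h(u)$. Also $\langle z,r\rangle\le2\tau h(z)$. Therefore

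$$
\|f\|^2=\langle f,e+\tau\varepsilon-r\rangle\le\|e\|\|f\|+\tau\langle f,\varepsilon\rangle-2\tau h(u)+2\tau h(z). \tag{A.4}
$$

Let $\zeta=\operatorname{dist}(Q\varepsilon,\mathcal K_Q)$. Split $Q\varepsilon$ into a point of $\mathcal K_Q$ and a vector of norm $\zeta$. By symmetry of $\mathcal K_Q$,

$$
\langle f,\varepsilon\rangle\le h(u)+h(z)+\zeta\|f\|. \tag{A.5}
$$

Adding $2\tau$ times (A.5) to (A.4) gives

$$
\|f\|^2+\tau\langle f,\varepsilon\rangle\le4\tau h(z)+(\|e\|+2\tau\zeta)\|f\|\le4\tau h(z)+\tfrac12\|f\|^2+\|e\|^2+4\tau^2\zeta^2 .
$$

Take expectations. We have $\mathbb E\zeta^2\le1$ by (2.2), and $\mathbb E\langle f,\varepsilon\rangle=\tau\,\mathbb E\operatorname{tr}(Q-H(v))$ by Stein's identity. ∎

The second lemma shows that the Jacobian on one task controls the entire representation.

**Lemma A.2.** Fix $c\in\mathbb R^m$. Let $v=c+Zg+\tau\varepsilon$, with $g$ and $\varepsilon$ independent standard Gaussian vectors. Then

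$$
\mathbb E\operatorname{tr}(Z^\top H(v)Z)\le2\tau a\|QZ\|_F .
$$

**Proof.** The map $\overline\Pi(x)=\mathbb E_\varepsilon\Pi(x+\tau\varepsilon)$ is smooth and Lipschitz, and its Jacobian is $\mathbb E_\varepsilon H(x+\tau\varepsilon)$. Apply Stein's identity to $g\mapsto Z^\top\overline\Pi(c+Zg)$ and take the trace:

$$
\mathbb E\operatorname{tr}(Z^\top H(v)Z)=\mathbb E\langle Zg,\Pi(v)\rangle .
$$

Since $\Pi(v)\in2\tau\mathcal K_Q$, the right side is at most $2\tau\,\mathbb E\,h(Zg)$. Now use (2.2). ∎

**Proof of Theorem 3.1.** We can write $v_t=Zw_t+e_t+\tau_t\varepsilon_t'$, where $\varepsilon_t'$ is standard Gaussian and independent of $(\mathcal F_{t-1},\bar w_t,g_t,e_t)$. This includes $v_{T+1}=y_{T+1}$, since $\tau_{T+1}=\sigma$. The projector $Q_t$ is $\mathcal F_{t-1}$-measurable. By (A.3) and the definition of $Q_{t+1}$, for $t\le T$,

$$
Q_{t+1}\preceq2H_t,\qquad 0\preceq Q_t-Q_{t+1}\preceq2(Q_t-H_t). \tag{A.6}
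$$

*Approximation.* Put $\alpha_t^2=\mathbb E\|Q_tZ\|_F^2$. Apply Lemma A.2 conditionally on $(\mathcal F_{t-1},\bar w_t,e_t)$. With (A.6) and Jensen's inequality, this gives

$$
\alpha_{t+1}^2\le2\,\mathbb E\operatorname{tr}(Z^\top H_tZ)\le4a\tau_t\alpha_t\qquad(t\le T). \tag{A.7}
$$

We claim that

$$
\alpha_t\le4a\rho\tau_t\qquad(t\le T+1). \tag{A.8}
$$

For $t=1$ this is the hypothesis on $\rho$. If it holds at $t$, then (A.7) gives $\alpha_{t+1}^2\le16a^2\rho\tau_t^2=(4a\rho\tau_{t+1})^2$. This proves the claim. The case $t=T+1$ is the second assertion of the theorem.

*Dimension.* Put $u_t=Q_tv_t-\Pi_t(v_t)$. Apply Lemma A.1 conditionally on $(\mathcal F_{t-1},w_t,e_t)$, with $z=Zw_t$. By (2.3), (A.8) and $\tau_t\ge\sigma$, for every $t\le T+1$,

$$
\tau_t^2\,\mathbb E\operatorname{tr}(Q_t-H_t)+\tfrac12\,\mathbb E\|u_t-Q_tZw_t\|^2\le4\tau_tb\alpha_t+4\tau_t^2+\Delta^2\le N\tau_t^2 . \tag{A.9}
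$$

Here $H_{T+1}=D\Pi_{T+1}(v_{T+1})$. Both terms on the left are nonnegative. Together with (A.6), this yields

$$
\mathbb E\dim\widehat V=\sum_{t\le T}\mathbb E\operatorname{tr}(Q_t-Q_{t+1})\le2TN .
$$

*Risk.* Drop the index $T+1$. Since $\widehat\mu=(I-Q)y+u$, we have the orthogonal decomposition

$$
\widehat\mu-\mu=\sigma(I-Q)\varepsilon+(u-QZw-Qe).
$$

The noise $\varepsilon$ is independent of $Q$, so the first term has mean square at most $2TN\sigma^2$. By (A.9), the second has mean square at most $4N\sigma^2+2\Delta^2\le6N\sigma^2$. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

We first identify the Jacobian for $q=1$. Let $Q_t$ project onto the orthogonal complement of the columns of $X_t$ indexed by $U_t$. Let $\widetilde x_j$ be the nonzero columns of $Q_tX_t$, rescaled to unit length. The set $2\tau_t\mathcal K_{Q_t}$ is the polyhedron

$$
\{r\in\operatorname{col}(Q_t):|\langle\widetilde x_j,r\rangle|\le2\tau_t\ell\ \text{ for all }j\}.
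$$

Near almost every point, the projection onto a polyhedron agrees with the projection onto the affine hull of the smallest face containing the projected point; see [24]. Thus $Q_t-H_t$ almost surely projects onto the span of those $\widetilde x_j$ whose constraints are tight. Consequently:

- $H_t$ projects onto the orthogonal complement of the columns of $X_t$ indexed by $U_{t+1}$.
- $|U_{t+1}|-|U_t|=\operatorname{tr}(Q_t-H_t)$.

The vector $u_t$ lies in the span of the tight $\widetilde x_j$, by the optimality conditions for the projection. Hence the vector $\widehat\theta$ of Section 3.1 exists.

The next lemma compares empirical and population norms. It involves no eigenvalue of $\Sigma$.

**Lemma A.3.** Suppose that $m\ge64K\log(2d)$. With probability at least $1-4^{-K}$, every vector $\beta$ with at most $2K$ nonzero entries satisfies $\|X_t\beta\|^2\ge m\|\beta\|_\Sigma^2/4$.

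**Proof.** A standard Gaussian $m\times k$ matrix with $k\le m$ has smallest singular value at least $\sqrt m-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$ [7]. Fix a support of size $\min\{2K,d\}$, and whiten its columns on the range of their covariance. This gives such a matrix with $k\le2K\le m/16$. Take $u=\sqrt m/4$. There are at most $d^{2K}$ supports, and $d^{2K}e^{-m/32}\le4^{-K}$. ∎

**Proof of Theorem 3.3.** Let $Z_t$ consist of the columns $j\in S$ of $X_t$, multiplied by $\gamma_j$. Put $a=\ell\sqrt s$ and $N=36La^2\rho$, so that $K\ge(T+2)N/\delta\ge s$.

Let $E_t$ be the event that $|U_t|\le K$ and that the conclusion of Lemma A.3 holds for $X_1,\dots,X_{t-1}$. These events decrease in $t$, and $E_t\in\mathcal F_{t-1}$. Define

$$
\alpha_t^2=m\,\mathbb E[V(U_t)\mathbf 1_{E_t}].
$$

The empirical least squares residual is no larger than the residual of the population minimizer. Since $X_t$ is independent of $\mathcal F_{t-1}$, this gives

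$$
\mathbb E\big[\|Q_tZ_t\|_F^2\,\mathbf 1_{E_t}\big]\le\alpha_t^2 . \tag{A.10}
$$

On $E_{t+1}$, apply Lemma A.3 to the residual of each column $j\in S$ after regression on $U_{t+1}$. This gives

$$
mV(U_{t+1})\le4\operatorname{tr}(Z_t^\top H_tZ_t).
$$

Now use $E_{t+1}\subseteq E_t$, and apply Lemma A.2 and Proposition 2.4(a) conditionally on $(\mathcal F_{t-1},X_t,\bar w_t)$. With (A.10) we obtain, for $t\le T$,

$$
\alpha_{t+1}^2\le4\,\mathbb E\big[\operatorname{tr}(Z_t^\top H_tZ_t)\mathbf 1_{E_t}\big]\le8a\tau_t\alpha_t .
$$

The hypothesis on $\rho$ implies $\alpha_1\le8a\rho\tau_1$. The induction used for (A.8) then shows that $\alpha_t\le8a\rho\tau_t$ for all $t\le T+1$. As in (A.9), Lemma A.1 yields

$$
\mathbb E\Big[\Big(|U_{t+1}|-|U_t|+\frac{\|u_t-Q_tX_t\theta_t\|^2}{2\tau_t^2}\Big)\mathbf 1_{E_t}\Big]\le32La^2\rho+4\le N. \tag{A.11}
$$

We next bound the probability that $E_{T+2}$ fails. The conclusion of Lemma A.3 fails for some task with probability at most $(T+1)4^{-K}\le\delta$. Suppose that it holds for all tasks but $|U_{T+2}|>K$. Considering the first time that the size exceeds $K$, we see that

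$$
\sum_{t\le T+1}(|U_{t+1}|-|U_t|)\mathbf 1_{E_t}>K .
$$

By (A.11) and Markov's inequality, this has probability at most $\delta$. Hence $\mathbb P(E_{T+2})\ge1-2\delta$.

Since $K\ge72a^2\rho/\delta$, the bound on $\alpha_{T+1}$ gives

$$
\mathbb E[V(U_{T+1})\mathbf 1_{E_{T+1}}]\le\frac{64a^2\rho^2\sigma^2}{m}\le\delta\,\frac{\rho\sigma^2K}{m}. \tag{A.12}
$$

On $E_{T+2}$, the vector $\widehat\theta-\theta_{T+1}$ has at most $K+s\le2K$ nonzero entries, so Lemma A.3 applies to it. The orthogonal decomposition in the proof of Theorem 3.1 and (A.11) then give

$$
\mathbb E\big[\|\widehat\theta-\theta_{T+1}\|_\Sigma^2\mathbf 1_{E_{T+2}}\big]\le\frac4m\,\mathbb E\big[\|\widehat\mu-X_{T+1}\theta_{T+1}\|^2\mathbf 1_{E_{T+1}}\big]\le\frac{4\sigma^2(TN+2N)}{m}\le\delta\,\frac{4\sigma^2K}{m}. \tag{A.13}
$$

Applying Markov's inequality to (A.12) and (A.13) completes the proof. ∎

**Proof of Corollary 3.4.** Since $m\le d$, we have $2^{T+2}\ge mV(\emptyset)/(s\sigma^2)$ and $\ell^2\lesssim\log(2d)$. Thus Theorem 3.3 applies when $C$ is large enough. On the event constructed in its proof,

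$$
V(U_{T+1})\le2\sigma^2K/m<\sigma^2 .
$$

If some $j\in S$ were missing from $U_{T+1}$, its contribution to $V(U_{T+1})$ would be at least $\gamma_j^2\lambda_{\min}(\Sigma)\ge\sigma^2$. Hence $S\subseteq U_{T+1}$. By Lemma A.3 and $\Sigma\succ0$, each $X_t$ is injective on vectors supported on $U_{T+1}$. Noiseless least squares therefore returns $\theta_t$. ∎

### A.4 Replacing the Jacobian by evaluations of the projection

In Corollary 3.2 we may assume $2\le\rho\le m$. Raising $\rho$ to $2$ changes only a constant, and for $\rho>m$ the estimate $\widehat\mu=y_{T+1}$ already meets the bound.

For $t\le T$, put $\nu=(\tau_t^2-\sigma^2)^{1/2}>0$. By Stein's identity,

$$
\overline H_t:=\mathbb E_\xi\,D\Pi_t(y_t+\nu\xi)=\mathbb E_\xi\big[\nu^{-1}\big(\Pi_t(y_t+\nu\xi)-\Pi_t(y_t)\big)\xi^\top\big].
$$

The two trace bounds in Lemmas A.1 and A.2 are linear in the Jacobian, so they also hold for $\overline H_t$.

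The matrix in square brackets has Frobenius norm at most $\|\xi\|^2$. Let $\eta=1/(10\rho)$. Average $\lceil3m^3/\eta^3\rceil$ independent copies of this matrix, symmetrize, and multiply on both sides by $Q_t$. Call the result $\widehat H_t$. By Chebyshev's inequality, $\|\widehat H_t-\overline H_t\|\le\eta$ except with conditional probability at most $\eta/m$.

Define $Q_{t+1}$ from $\widehat H_t$. When the estimate is accurate,

$$
Q_{t+1}\preceq2\overline H_t+4\eta Q_t,\qquad \operatorname{tr}(Q_t-Q_{t+1})\le3\operatorname{tr}(Q_t-\overline H_t).
$$

In all cases $Q_{t+1}\preceq Q_t$, and at most $m$ dimensions are removed. The exceptional event therefore adds at most one to the expected number of dimensions removed in a round. The recursion (A.7) becomes

$$
\alpha_{t+1}^2\le4a\tau_t\alpha_t+\frac{\alpha_t^2}{2\rho},
$$

which gives $\alpha_t\le8a\rho\tau_t$ by induction. The rest of the proof of Theorem 3.1 goes through with larger universal constants. ∎

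## References

1. J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
2. P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.
3. E. Boursier, M. Konobeev and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. *COLT*, 2022.
4. T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
5. G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. Preprint, 2025.
6. A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 2017.
7. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
8. M. Davies and Y. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory*, 2012.
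9. S. Ding, F. Du and C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
10. S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
11. Y. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory*, 2010.
12. D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.
13. R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. *NeurIPS*, 2011.
14. R. Gribonval, H. Rauhut, K. Schnass and P. Vandergheynst. Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms. *J. Fourier Anal. Appl.*, 2008.
15. J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.
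16. K. Lee, Y. Bresler and M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory*, 2012.
17. K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 2011.
18. X. Niu, L. Su, J. Xu and P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
19. G. Obozinski, M. Wainwright and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 2011.
20. G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 2011.
21. D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
22. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
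23. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306, 2021.
24. R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 2012.
25. N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.
26. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
27. C. Zhang, L. Liu and X. Zhang. Few-shot multi-task learning of linear invariant features with meta subspace pursuit. arXiv:2409.02708, 2024.
28. Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
29. Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.
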